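# Limits of Explicit Solutions for Optimal Stopping of a Linear Diffusion and Its Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two lower bounds for discounted optimal stopping of a linear diffusion $X$ and its running maximum $S$. The diffusion has smooth coefficients and natural boundaries. The reward is $h(X)+R(S)$, with $h,R$ smooth and bounded and $R$ nondecreasing. First, no finite expression built from the reward, its derivatives, arbitrary fixed smooth functions, and integrals and maxima over compact intervals gives the value for all such rewards. Second, suppose the fundamental solutions of the diffusion are computable in polynomial time. Then for one fixed polynomial-time computable reward of this form, it is PSPACE-hard to compute the value to a given number of digits, and also to decide whether a given state lies in the stopping region. For geometric Brownian motion with rational parameters, polynomial space suffices to compute this value.

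**Key words:** Optimal stopping; running maximum; diffusions; explicit solutions; computational complexity.

## 1. Introduction

Let $X$ be a one-dimensional diffusion started at $x$, and put $S_t=s\vee\sup_{u\le t}X_u$. For a discount rate $q>0$ and a reward $g$, the value function and the stopping region are

$$V(x,s)=\sup_\tau\mathbb E^{x,s}\big[e^{-q\tau}g(X_\tau,S_\tau)\big],\qquad \Gamma=\{(x,s):V(x,s)=g(x,s)\}.\tag{1.1}$$

This paper asks how explicit a general solution of (1.1) can be.

Much is known for particular rewards. Shepp and Shiryaev [17] solved the Russian option in closed form. Peskir [15] characterized the stopping boundary in a problem with running costs as an extremal solution of a first-order ODE. Discounted lookback-type rewards were treated through such ODEs by Pedersen [14], Guo and Shepp [7], and Guo and Zervos [8]. The scope of Peskir's principle is examined by Obłój [13] and, recently, by Rodosthenous and Zervos [16]. Alvarez and Matomäki [1] approximate the value by discretizing the levels of $S$.

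Egami and Oryu [6] seek an explicit solution for general rewards. Their Proposition 3.1 represents $V(s,s)$ as the supremum of an iterated integral over all threshold functions. Their Proposition 4.1 replaces this by a maximum over one real variable, involving only the section $g(\cdot,s)$.

That second step cannot hold in the stated generality. For geometric Brownian motion with drift less than $q$, the rewards $s$ and $\sqrt s$ have the same section at $s=1$. The first has a finite value $v>1$ at $(1,1)$ by [17], while the second has value at most $\sqrt v$ by the Cauchy–Schwarz inequality. One might hope for a longer formula that looks at higher levels and uses more integrals, maxima and special functions.

We show that no such repair exists. Our results concern diffusions with smooth coefficients and natural boundaries. They already hold for smooth bounded rewards $h(x)+R(s)$ with $R$ nondecreasing, which is the additive form of the main example in [6].

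- **No finite formula** (Proposition 4.1). No fixed finite combination of the reward, its derivatives, smooth functions, and integrals and maxima over compact intervals equals $V(s,s)$ for all these rewards. The smooth functions are arbitrary, and no complexity assumption is used.
- **PSPACE-hardness** (Proposition 5.1). If the fundamental solutions are computable in polynomial time, one polynomial-time computable reward makes both the digits of $V(s,s)$ and membership in $\Gamma$ PSPACE-hard. The bound for the value is sharp for geometric Brownian motion with rational parameters. Hardness also holds for a non-additive reward whose one-dimensional problems, with $s$ frozen, all have the same known threshold.

The closest earlier lower bounds belong to the complexity theory of real functions. Maximizing and integrating smooth polynomial-time functions are NP-hard and #P-hard, respectively [12]. Kawamura [9] proved PSPACE-hardness for Lipschitz ODEs. Kawamura, Ota, Rösnick and Ziegler [11] extended this to $C^1$ right-hand sides, and proved hardness for the counting hierarchy in the $C^k$ case. Those constructions use an oscillating right-hand side in two variables. They do not transfer to (1.1), where each dynamic programming step is convex in the continuation value and the reward offers only two functions of one variable. Conversely, we obtain nothing about smooth ODEs, because the maximum in the Bellman equation destroys smoothness.

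Our method makes the stopping problem carry out a prescribed recursion of convex maps, with one map for each step of a staircase $R$. For the first result, the recursion oscillates in a parameter more often than a fixed formula can. Counting oscillations to bound depth is the method of Telgarsky [19]. For the second result, the recursion evaluates quantified Boolean formulae. The idea of computing a quantity, using it and erasing it goes back to work such as [2, 4], and storing data at widely separated scales is taken from [9, 11].

Section 2 sets up the model and defines a formula. Section 3 represents a recursion by a reward. Sections 4 and 5 prove the two lower bounds. The appendices contain a technical lemma and the upper bound.

## 2. Mathematical Model

The following assumption is in force throughout.

**Assumption 2.1.** The process $X$ solves $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t$ on an open interval $\mathcal I$ with natural boundaries. The coefficients are $C^\infty$, $\sigma>0$ and $q>0$.

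The payoff on $\{\tau=\infty\}$ is zero.

### 2.1. Facts about Diffusions

Let $\psi$ and $\varphi$ be the positive increasing and decreasing fundamental solutions of $\frac12\sigma^2u''+\mu u'=qu$. Then $F=\psi/\varphi$ is a smooth increasing diffeomorphism from $\mathcal I$ onto $(0,\infty)$, and $\inf(\varphi+\psi)>0$. As in [5, 6], we write

$$\xi=F(x),\qquad y=F(s),\qquad H(\xi,y)=\frac{g(x,s)}{\varphi(x)},\qquad W(\xi,y)=\frac{V(x,s)}{\varphi(x)}.$$

**Lemma 2.1.** *Let $g\ge0$ be continuous and nondecreasing in $s$.*

*(a) Let $y_0<\dots<y_T<y_{T+1}=\infty$, and let $\ell_0,\dots,\ell_T$ be affine functions with $\ell_{t-1}(y_t)\ge\ell_t(y_t)$. If $H(\xi,y)\le\ell_t(\xi)$ for all $t$, all $y\in[y_t,y_{t+1})$ and all $\xi\le y$, then $W$ satisfies the same inequalities.*

*(b) Let $0<\zeta\le\xi\le y<y'$. If $\ell$ is affine, $\ell(\zeta)\le H(\zeta,y)$ and $\ell(y')\le W(y',y')$, then $\ell(\xi)\le W(\xi,y)$.*

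*Proof.* For affine $\ell$, the process $e^{-qu}\varphi(X_u)\ell(F(X_u))$ is a local martingale.

For (a), use $\ell_t$ while $F(S_u)\in[y_t,y_{t+1})$. The resulting process jumps only downwards and dominates the discounted reward. It is therefore a nonnegative supermartingale, and optional stopping applies.

For (b), wait until $F(X)$ leaves $(\zeta,y')$. Stop if it leaves at $\zeta$, and otherwise continue nearly optimally. The local martingale is bounded up to the exit time. The reward at $\zeta$ can only have increased with $S$. ∎

### 2.2. Rewards and Formulae

Put $J=F^{-1}[\frac14,5]$ and $s_*=F^{-1}(\frac52)$. By rescaling $\psi$, one can place $s_*$ anywhere in $\mathcal I$. Let $\mathcal G$ be the class of rewards

$$g(x,s)=h(x)+R(s),\qquad h,R\in C^\infty(\mathbb R),\qquad h,R,R'\ge0,\qquad h=R'=0\text{ outside }J.$$

They are bounded and are determined by their values on $J^2$.

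**Definition 2.1.** A *formula* is an expression built in finitely many steps from

1. the reward $g$ and its partial derivatives, and
2. fixed functions $\mathbb R^d\to\mathbb R$ that are $C^\infty$, or continuous and semialgebraic,

by substitution, by integrating a variable over $[0,1]$, and by maximizing a variable over $[0,1]$. The fixed functions may depend on the diffusion, on $q$ and on $s_*$, but not on $g$.

Minima and variable limits of integration are obtained by substitution. Well-conditioned equations can also be solved: if $u$ has slope at least $1$ and a zero in $[0,1]$, that zero equals $\max_{x\in[0,1]}(x-u(x)^+)$.

For geometric Brownian motion with drift less than $q$, the expression in [6, Proposition 4.1] has the form $\sup_{0<u\le1}K(u)g(us,s)$, with $K$ smooth and bounded. On $\mathcal G$ and at $s=s_*$ this is a formula, since the range $us\notin J$ contributes only a constant multiple of $R(s)$.

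We use the smooth step $\chi$, equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $(1+e^{1/u-1/(1-u)})^{-1}$ in between. The cut-off $\chi_0(\xi)=\chi(4\xi-1)\chi(5-\xi)$ equals $1$ on $[\frac12,4]$ and vanishes outside $(\frac14,5)$.

## 3. Representation of a Recursion by $V(s,s)$

Let $w$ be smooth, positive and nondecreasing on $(0,\infty)$. Except in Section 5.4, we take $w=(1/\varphi)\circ F^{-1}$. In this section, constants in $O(\cdot)$ depend only on $w$. For a sufficiently large integer $T$, put

$$\Delta=T^{-3},\qquad\lambda=1+\Delta^3,\qquad y_t=y_0+t\Delta,\qquad\gamma_t=\Delta^3(1+\Delta)^{t-T}\in[\Delta^3/2,\Delta^3],$$

where $0\le t\le T$ and $2\le y_0<y_T<3$.

An *instruction* is a convex function $[-1,1]\to[-2,2]$ whose difference quotients lie in $[1/\lambda,\lambda]$. A *program* is a list of instructions $f_{T-1},\dots,f_0$, executed in that order, whose run

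$$z_T=0,\qquad z_t=f_t(z_{t+1})$$

stays in $[-1,1]$. We construct a reward from the instructions alone, in such a way that its value reveals the run.

Put $\bar L_t(\xi)=\sum_{j=t+1}^T(\xi-y_j)$. For $|z|\le1$, define $L_{T,z}=0$ and, for $t<T$,

$$L_{t,z}(\xi)=\bar L_t(\xi)+\gamma_tf_t(z)\frac{y_{t+1}-\xi}{\Delta}+\gamma_{t+1}z\,\frac{\xi-y_t}{\Delta}.\tag{3.1}$$

The affine function $L_{t,z}-\bar L_t$ has coefficients $O(\Delta^2)$. The run selects the lines $L_t=L_{t,z_{t+1}}$ and $L_T=0$. They satisfy

$$L_t(y_{t+1})=L_{t+1}(y_{t+1}),\qquad|L_t'-L_{t+1}'|\le2.\tag{3.2}$$

For $p\in[1/\lambda,\lambda]$, let $l(p)=p\Delta/(1+\Delta-p)=1+O(\Delta^2)$. At $\xi=y_t-l(p)$, equation (3.1) gives

$$L_{t,z}(\xi)=\bar L_t(\xi)+\gamma_t\,\frac{l(p)+\Delta}{\Delta}\,\big(f_t(z)-pz\big).$$

Choose $p$ to be a subgradient of $f_t$ at $z_{t+1}$, and put $\zeta_t=y_t-l(p)$. Then

$$\min_{|z|\le1}L_{t,z}(\zeta_t)=L_t(\zeta_t).\tag{3.3}$$

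Next we merge the $T$ families of lines into a single function of $\xi$. Let $I$ be the affine function that agrees with $1/w$ at $y_0-1$ and $y_T-1$. Put $e_t=y_t-1+\Delta/2$, and define

$$r_T=0,\qquad r_{t+1}-r_t=(1+\Delta/2)I(e_t)>0,$$

$$P_{t,z}=L_{t,z}-r_tw,\qquad k=\min_{0\le t\le T,\ |z|\le1}P_{t,z}.$$

Up to an affine function with coefficients $O(\Delta^2)$, the difference $P_{t+1,z'}-P_{t,z}$ equals $y_{t+1}-\xi-(r_{t+1}-r_t)w(\xi)$. Since $I(e_t)w(e_t)=1+O(T^2\Delta^2)$, its value at $e_t$ is $O(\Delta/T)$. Hence, for all $z,z'$,

$$P_{t+1,z'}-P_{t,z}\ \text{ has slope at most }-\tfrac12\text{ and vanishes within }\Delta/4\text{ of }e_t.\tag{3.4}$$

Consequently, the index $t$ attains the minimum defining $k(\xi)$ whenever $|\xi-(y_t-1)|\le\Delta/4$. Together with (3.3), this gives

$$k+r_tw\le L_t\ \text{ on }(0,\infty),\quad\text{with equality at }\zeta_t\text{ for }t<T.\tag{3.5}$$

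Moreover, $k\le0$ everywhere and $k=0$ on $[y_T-1,\infty)$. Both $k$ and $r_t$ are $O(T)$, and $k$ is $O(T)$-Lipschitz on $[\frac14,\infty)$.

Finally, for $0<\eta<\Delta/3$, define the smooth staircase

$$r(y)=r_0+\sum_{t=1}^T(r_t-r_{t-1})\,\chi\Big(\frac{y-y_t}{\eta}\Big).$$

It is nondecreasing, equals $r_t$ on $[y_t+\eta,y_{t+1}]$, and vanishes on $[y_T+\eta,\infty)$. These preparations give the following.

**Proposition 3.1.** *Let $g$ be as in Lemma 2.1, let $\epsilon,\delta>0$, and write*

$$H(\xi,y)=1+\xi+\epsilon\big(k(\xi)+r(y)w(\xi)+E(\xi,y)\big).$$

*Suppose that for $y\ge y_0$ and $\xi\le y$ we have $E\le\delta$, and also $E\ge-\delta$ if $y_0-1-\Delta\le\xi\le4$. Then, for $t<T$, $y\in[y_t+\eta,y_{t+1})$ and $\xi\in[\zeta_t,y]$,*

$$|W(\xi,y)-1-\xi-\epsilon L_t(\xi)|\le\epsilon(\delta+2T\eta).$$

*Proof.* By (3.2) and (3.5), Lemma 2.1(a) applies to the lines $1+\xi+\epsilon(L_t+\delta)$. This gives the upper bound.

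For the lower bound, let $\ell_t=1+\xi+\epsilon\big(L_t-\delta-2(T-t)\eta\big)$. Immediate stopping gives $W\ge\ell_T$ at $\xi=y=y_T+\eta$. By (3.2), we have $\ell_t\le\ell_{t+1}$ at $y'=y_{t+1}+\eta$. By (3.5), we have $\ell_t(\zeta_t)\le H(\zeta_t,y)$. Lemma 2.1(b) and downward induction on $t$ now give $W(\xi,y)\ge\ell_t(\xi)$. ∎

To obtain rewards in $\mathcal G$, we use smooth functions $\hat k$ and $\hat r$ in the roles of $\epsilon k$ and $\epsilon r$. The function $\hat r$ will be nondecreasing, and constant on each side of $[2,3]$. Put

$$h(x)=\chi_0(\xi)\big[\varphi(x)(1+\xi+\hat k(\xi))+\hat r(0)\big],\qquad R(s)=\hat r(y)-\hat r(0).\tag{3.6}$$

Then

$$H(\xi,y)=1+\xi+\hat k(\xi)+\hat r(y)w(\xi)-(1-\chi_0(\xi))\big[1+\xi+\hat k(\xi)+\hat r(0)w(\xi)\big].\tag{3.7}$$

Since $\inf(\varphi+\psi)>0$, we have $w(\xi)=O(1+\xi)$. So if $\hat k$ and $\hat r$ are uniformly small enough, the last bracket is at least $\frac12$. In that case $h+R\in\mathcal G$, and the cut-off only lowers $H$.

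## 4. Formulae for $V(s,s)$

**Proposition 4.1.** *Under Assumption 2.1, no formula in the sense of Definition 2.1 equals $V(s_*,s_*)$ for all $g\in\mathcal G$.*

**Remark 4.1.** The counterexamples below converge to the fixed reward $g_0=\chi_0(F)(\varphi+\psi)$, together with all the derivatives that the formula uses. So the formula may also contain quotients, logarithms and similar operations, provided they meet no singularity when it is evaluated at $g_0$. We make no claim about infinite series, singular integrals or discontinuous operations.

*Proof.* We first quantify what a formula can produce. A set has *format at most $C$* if it is a Boolean combination of at most $C$ polynomial inequalities of degree at most $C$, with arbitrary real coefficients. The format of a function is that of its graph.

A sequence $(u_m)$ of functions on a fixed compact box is *$c$-tame* if it is uniformly bounded and, for every $A>0$, there is a $C$ such that the following hold for all large $m$.

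- (T1) If $|x-x'|\le m^{-C}$, then $|u_m(x)-u_m(x')|\le m^{-A}$.
- (T2) There are at most $m^c$ functions of format at most $C$ whose domains cover the box, and each is within $m^{-A}$ of $u_m$ on its domain.

The essential point is that $c$ does not depend on $A$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *For all $c$ and $d$ there is a $c'$ such that, on boxes of dimension at most $d$, the following are $c'$-tame:*

*(a) a fixed function that is $C^\infty$, or continuous and semialgebraic;*

*(b) the result of substituting $c$-tame sequences into a $c$-tame sequence;*

*(c) the sum and the minimum of any fixed number of $c$-tame sequences, with $c'$ independent of that number;*

*(d) the maximum and the integral of a $c$-tame sequence over one variable.*

Suppose that some formula, using derivatives of order at most $j$, gives $V(s_*,s_*)$ on $\mathcal G$. Fix an integer $n$, to be chosen last. We construct rewards $g_{m,\theta}$, for large $m$ and $\theta\in[-1,1]$, whose value oscillates $m^n$ times in $\theta$.

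*Step 1: an oscillating composition.* Put

$$\beta_0=1/m,\qquad\beta_i=\beta_{i-1}^2/m^3,\qquad\Omega(u)=\cos(\pi mu)\,\chi(2-u)\chi(2+u),$$

$$G_0(z)=z+\beta_0\theta,\qquad G_i(z)=z+\beta_i\,\Omega(z/\beta_{i-1})\quad(1\le i\le n).$$

As $m\to\infty$, each $G_i$ and its inverse tend to the identity in $C^2$, uniformly in $z$ and $\theta$. Define

$$\Pi_0=G_0,\qquad\Pi_i=\Pi_{i-1}^{-1}\circ G_i\circ\Pi_{i-1},\qquad v_i(\theta)=\Pi_i(0)/\beta_i.$$

Then $v_0=\theta$. By the mean value theorem applied to $\Pi_{i-1}^{-1}$, for large $m$ the number $v_i$ equals $\Omega(v_{i-1})$ times a factor in $[\frac12,2]$.

Let $m$ be even, and suppose that $v_{i-1}$ takes both values $\pm\frac12$ on an interval. It then passes successively through the $m+1$ multiples of $1/m$ in $[-\frac12,\frac12]$, at which $\Omega$ is alternately $1$ and $-1$. By induction,

$$v_n\text{ takes both values }\pm\tfrac12\text{ on each of }m^n\text{ non-overlapping closed intervals.}\tag{4.1}$$

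*Step 2: making the maps convex.* Write $\Pi_n=\pi_N\circ\dots\circ\pi_1$, where $N=2^{n+1}-1$ and each factor is some $G_i^{\pm1}$. Fix $T>N$, large enough for Section 3 and independent of $m$.

The maps $M_a(z)=z/(1-az)$ satisfy $M_a\circ M_b=M_{a+b}$. With $a=\Delta^4$, set

$$f_{T-i}=M_{ia}\circ\pi_i\circ M_{-(i-1)a}\qquad(1\le i\le N),$$

and let the remaining $f_t$ be the identity. As $m\to\infty$, each of these $N$ maps tends to $M_a$ in $C^2[-1,1]$, uniformly in $\theta$. On that interval $M_a''>0$ and $1/\lambda<M_a'<\lambda$. The run tends to zero. So for large $m$ we have a program, and its run ends with

$$z_0=z_1=M_{Na}(\beta_nv_n).$$

*Step 3: the rewards.* Take

$$y_0=\tfrac52-\tfrac\Delta2,\qquad\eta=\beta_n/m,\qquad\epsilon=\eta^{j+1},$$

$$\hat r=\epsilon r,\qquad\hat k(\xi)=\epsilon\int_0^1k(\xi+\eta u)\chi'(u)\,du.$$

For large $m$, equation (3.6) defines a reward $g_{m,\theta}\in\mathcal G$. Proposition 3.1 applies with $\delta=O(T\eta)$. For $\xi\ge\frac14$ this follows from (3.7) and the Lipschitz bound on $k$. For $\xi<\frac14$ the cut-off term makes $E$ negative. Therefore

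$$W(\tfrac52,\tfrac52)=W_m+\epsilon\Big(\tfrac12(\gamma_0+\gamma_1)M_{Na}(\beta_nv_n)+O(T\beta_n/m)\Big),$$

where $W_m=\frac72+\epsilon\bar L_0(\frac52)$ does not depend on $\theta$.

The number $\epsilon\beta_n$ is a fixed negative power of $m$. Hence there is an $A$ with the following property for large even $m$. On each interval in (4.1), the function $W(\frac52,\frac52)-W_m$ takes a value above $m^{-A}$ and a value below $-m^{-A}$.

*Step 4: the rewards are tame, with an exponent independent of $n$.* We regard $\theta$ as an additional variable.

Each $G_i$ is $3$-tame, by Taylor expansion of $\Omega$ on $4m^2$ intervals of length $m^{-2}$. For $|z|\le2$, its inverse is

$$G_i^{-1}(z)=\max_{|u|\le3}\big\{u-2(G_i(u)-z)^+\big\}.$$

Each instruction contains at most one of these maps. By Lemma 4.1, all the $f_t$ are tame with an absolute exponent. So is $k=\min_t\min_zP_{t,z}$ on $[\frac14,6]$, by parts (c) and (d).

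For $i\le j$,

$$\hat k^{(i)}(\xi)=\epsilon(-\eta)^{-i}\int_0^1k(\xi+\eta u)\chi^{(i+1)}(u)\,du.$$

Up to a constant, $\hat r^{(i)}$ is a sum of $T$ bounded multiples of $\chi^{(i)}$, evaluated at $(y-y_t)/\eta$ truncated to $[0,1]$. These arguments have bounded format. They satisfy (T1) because $1/\eta$ is a power of $m$.

Truncating $x$ and $s$ to $J$ does not change the reward or its derivatives. So by (3.6), the derivatives of $g_{m,\theta}$ of order at most $j$ are tame on every box, with an exponent depending only on $j$.

*Step 5: conclusion.* Apply Lemma 4.1 once for each operation in the formula. It follows that $\theta\mapsto W(\frac52,\frac52)$ is $c$-tame, where $c$ depends on the formula but not on $n$.

By (T2), the interval $[-1,1]$ is covered by $O(m^c)$ intervals, on each of which an $m^{-A}$-approximant of $W(\frac52,\frac52)-W_m$ has constant sign. By Step 3, no interval from (4.1) lies inside one of them. Each interval from (4.1) therefore contains one of their endpoints, and a point belongs to at most two intervals from (4.1).

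Thus $m^n=O(m^c)$ as $m\to\infty$ through even integers. Choosing $n>c$ gives a contradiction. ∎

## 5. Computing $V(s,s)$

Proposition 4.1 concerns a single formula for many rewards. We now fix a single reward.

We use the standard model of [12]. A function on a compact box is *polynomial-time computable* if two conditions hold. Its value at a dyadic point can be found to within $2^{-p}$ in time polynomial in $p$ and in the length of the point. Also, polynomially many digits of the argument determine the value to that accuracy. For a function on an open set, we require this on every compact box.

**Proposition 5.1.** *Let Assumption 2.1 hold, and let $\varphi$ and $\psi$ be polynomial-time computable.*

*(a) There is a polynomial-time computable $g\in\mathcal G$ for which both of the following problems are PSPACE-hard:*

- *given a dyadic $s\in J$ and an integer $p$ in unary, find $V(s,s)$ to within $2^{-p}$;*
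- *given dyadic $x\le s$ in $J$, decide whether $(x,s)\in\Gamma$.*

*(b) Both problems are also PSPACE-hard for a smooth, positive, polynomial-time computable reward $g=h(x)+\varphi(x)R(s)$, with $R$ nondecreasing and $g/\varphi$ bounded, that has the following property. For every $s$, the frozen problem $\sup_\tau\mathbb E^x[e^{-q\tau}g(X_\tau,s)]$ has stopping region $\{x\le F^{-1}(6)\}$.*

**Remark 5.1.** The reward in (b) meets Assumption 4.1 of [6], with "increasing" understood weakly. Knowing the solution of every frozen problem thus does not remove the difficulty. The hardness is measured in the number of digits, so it is compatible with numerical methods whose cost is polynomial in the reciprocal of the error.

The proof occupies the rest of this section.

### 5.1. A Program with One Kink

Deciding whether a quantified Boolean formula is true is PSPACE-complete [18]. After inserting dummy variables, a formula coded by $\omega\in\{0,1\}^n$ becomes a game with $n$ alternating binary moves. So there are signs $b(v)=b_\omega(v)\in\{\pm1\}$, indexed by binary words of length at most $n$, with three properties:

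- they are computable in polynomial time from $(\omega,v)$ when $|v|=n$;
- $b(\emptyset)=1$ exactly when $\omega$ codes a true formula;
- for $|v|<n$, writing $b_i=b(vi)$,

$$b(v)=-\min(b_0,b_1)=\tfrac12(1-b_0-b_1-b_0b_1).\tag{5.1}$$

Let $n$ be large and take $T=32^n$ in Section 3. Put

$$\kappa=\lambda-\lambda^{-1},\qquad\nu=\lambda+\lambda^{-1},\qquad\Phi(z)=\max(\lambda z,z/\lambda)=\tfrac12(\nu z+\kappa|z|).$$

We use only instructions of the forms $z+\text{const}$ and $\Phi(z)+\text{const}$. The key identity is

$$\Phi\big(\Phi(z+a)-2a\big)=z+(1-\nu)a+\kappa|a|\qquad\text{if }|z|\le|a|/2.\tag{5.2}$$

Indeed, the two arguments of $\Phi$ have opposite signs. The left side is thus $z+a-2a/\lambda$ if $a>0$, and $z+a-2a\lambda$ if $a<0$. The two slopes cancel, so the earlier content $z$ is preserved exactly.

Put $Z_j=\frac12(\kappa/10)^{n-j}$.

**Lemma 5.1.** *For $|v|=j$ and rational $\alpha$ with $|\alpha|\le Z_j$, there is a list $\mathsf A(v,\alpha)$ of instructions that maps $z$ to $z+\alpha b(v)$ whenever $|z|\le Z_j$. All intermediate values lie in $[-1,1]$. The length of the list depends only on $n-j$ and is at most $8^{n-j}$. Any specified entry is computable in polynomial time.*

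*Proof.* For $j=n$, use one translation. For $j<n$, put $B=Z_j/\kappa$ and $\beta=-\alpha/(2\kappa)$, so that $|\beta|\le B/2$. Execute the following in order:

$$\begin{aligned}&\mathsf A(v0,B),\quad\mathsf A(v1,\beta),\quad\Phi,\\&\mathsf A(v0,-2B),\quad\mathsf A(v1,-2\beta),\quad\Phi+\tfrac\alpha2-Z_j,\\&\mathsf A\big(v0,(\nu-1)B-\tfrac\alpha2\big),\quad\mathsf A\big(v1,(\nu-1)\beta-\tfrac\alpha2\big).\end{aligned}$$

The sum of $|z|$ and the absolute values of all the shifts is at most $7B$. Hence every value between these eight items has modulus at most $7\lambda^2B\le10B=Z_{j+1}$. The induction hypothesis therefore applies to each of the six calls.

Let $a=Bb_0+\beta b_1$. Then $|a|=B+\beta b_0b_1\ge B/2\ge2|z|$. By (5.2) and (5.1), the output is

$$z+\kappa|a|+\tfrac\alpha2-Z_j-\tfrac\alpha2(b_0+b_1)=z+\alpha b(v).$$

The lengths satisfy $N_j=6N_{j+1}+2$. To find a specified entry, descend through at most $n$ nested calls. Each call changes $\alpha$ by an affine map whose rational coefficients have polynomial size. ∎

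Put $Z=Z_0/2=2^{-O(n^2)}$. For each $\omega\in\{0,1\}^n$ in turn, execute

$$\mathsf A(\emptyset,-Z),\qquad\Phi-\kappa Z/2,\qquad\mathsf A(\emptyset,\nu Z/2).$$

These take $0$ to $-Zb(\emptyset)$, then to $-\nu Zb(\emptyset)/2$, and then back to $0$. Pad the whole list with identities to length $T$.

If $t=t(\omega)$ is the index of the middle instruction, then

$$z_{t+1}=-Z\ \text{ if }\omega\text{ is true},\qquad z_{t+1}=Z\ \text{ otherwise}.\tag{5.3}$$

The index $t(\omega)$ is computable in polynomial time.

### 5.2. One Smooth Reward

For this program, take

$$y_0=3-2^{-n},\qquad\eta=2^{-n^3},\qquad\epsilon=2^{-n^4}.$$

Let $\lambda_t=\lambda$ if $f_t$ contains $\Phi$, and $\lambda_t=1$ otherwise. Put $\xi_t^\pm=y_t-l(\lambda_t^{\pm1})$. From (3.1),

$$L_{t,z}(\xi)-L_{t,0}(\xi)=c_t^\pm z\,(\xi-\xi_t^\pm)\quad\text{for }\pm z\ge0,\qquad c_t^\pm=\gamma_t\frac{1+\Delta-\lambda_t^{\pm1}}{\Delta}\ge\frac{\Delta^3}4.\tag{5.4}$$

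We have $\xi_t^+\le\xi_t^-$, and $\xi_t^--\xi_t^+\ge\Delta^2$ if $\lambda_t=\lambda$.

By (5.4), only $z\in\{1,0,-1\}$ matter in the definition of $k$. Let $D_1,\dots,D_{3T}$ be the successive differences, later minus earlier, in the list

$$P_{0,1},\ P_{0,0},\ P_{0,-1},\ P_{1,1},\ \dots,\ P_{T-1,-1},\ 0.$$

By (3.4) and (5.4), each $D_i$ has slope at most $-\Delta^3/4$, and their zeros occur in nondecreasing order. Hence $k=-\sum_iD_i^+$.

Let $\rho(u)=\int_{-\infty}^u\chi(\frac{u'+1}2)\,du'$. This function is smooth and convex. It equals $u^+$ for $|u|\ge1$, and $0\le\rho(u)-u^+\le1$ everywhere. It is polynomial-time computable, since integration preserves this property for functions in a Gevrey class [10, Section 4], such as $\chi$. Define

$$\tilde k=-\sum_i\eta\,\rho(D_i/\eta).$$

Each term is altered only within distance $\Delta^3$ of its zero. At most two terms are altered at any point, so $k-2\eta\le\tilde k\le k$.

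Marking the dependence on $n$ by a superscript, put

$$\hat k=\sum_{n\ge n_0}\epsilon^{(n)}\tilde k^{(n)},\qquad\hat r=\sum_{n\ge n_0}\epsilon^{(n)}r^{(n)}.\tag{5.5}$$

On compact subsets of $(0,\infty)$, the $j$th derivative of the $n$th term is $O_j(2^{-n^4+jn^3+5n})$. Both sums are therefore smooth. For large $n_0$ they are uniformly small, so (3.6) defines a reward $g\in\mathcal G$.

This reward is polynomial-time computable. The function $F^{-1}$, and hence $w$, can be computed by bisection. For accuracy $2^{-p}$, only $O(p)$ terms of (5.5) matter. The quantities $\bar L_t$ and $r_t$ are sums of arithmetic progressions, and Lemma 5.1 supplies $f_t$.

It remains to evaluate the exponentially long sum $\tilde k^{(n)}(\xi)$. Locate $\xi$ to within $\Delta$. Apart from boundedly many terms with nearby zeros, the terms whose zeros lie to the left vanish, and those whose zeros lie to the right telescope. The sum defining $r^{(n)}$ is evaluated in the same manner.

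### 5.3. Proof of Part (a)

Fix $n\ge n_0$ and omit its superscript. Shorter inputs are handled by a finite table. For $y\ge y_0$ and $\xi\le y$, the other terms of (5.5) contribute to $\hat k(\xi)+\hat r(y)w(\xi)$ as follows.

- For $n'<n$, the contribution is $\epsilon^{(n')}\tilde k^{(n')}(\xi)\le0$. It vanishes when $\xi\ge y_0-1-\Delta$.
- For $n'>n$, the contribution is $O(2^{-n'^4+5n'})$, since $r^{(n')}(y)=0$ for $y\ge3$. The total has modulus at most $\epsilon\eta$.

So Proposition 3.1 applies with $\delta=3\eta$. Its error is at most $3\epsilon T\eta$, which is $o(\epsilon Z\Delta^5)$.

Given $\omega$, let $t=t(\omega)$. In polynomial time, choose dyadic $s$ and $x$ such that $y=F(s)$ lies in the middle third of $[y_t,y_{t+1}]$ and $\xi=F(x)$ lies in the middle third of $[\xi_t^+,\xi_t^-]$.

*The value.* By Proposition 3.1 and (5.4), the number

$$W(y,y)-1-y-\epsilon L_{t,0}(y)$$

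has the sign of $z_{t+1}$ and modulus at least $\epsilon Z\Delta^3/10$. The subtracted terms are computable in polynomial time. By (5.3), an approximation of $V(s,s)$ with $p=2n^4$ decides whether $\omega$ is true.

*The stopping region.* We show that $(x,s)\in\Gamma$ exactly when $\omega$ is true. At the chosen point, $\tilde k(\xi)+r(y)w(\xi)=L_{t,0}(\xi)$.

Suppose $\omega$ is false. Then $z_{t+1}=Z$ and $\zeta_t=\xi_t^+$. Proposition 3.1 and (5.4) give

$$W(\xi,y)-H(\xi,y)\ge\epsilon\big(Z\Delta^5/12-4T\eta\big)>0.$$

Suppose $\omega$ is true. Consider the affine function

$$\ell^*(u)=1+u+\epsilon L_{t,0}(u)+\sum_{n'>n}\epsilon^{(n')}L^{(n')}_{0,1}(u).$$

For $n'>n$ and $y'\in[y_t,y_{t+1})$, we have $r^{(n')}(y')=r_0^{(n')}$. Also $\tilde k^{(n')}\le P^{(n')}_{0,1}$, with equality at $\xi$. Hence $H(\cdot,y')\le\ell^*$, with equality at $(\xi,y)$.

Since $z_{t+1}=-Z$,

$$\ell^*(y_{t+1})\ge1+y_{t+1}+\epsilon\big(L_{t+1}(y_{t+1})+\gamma_{t+1}Z-\eta\big),$$

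and $\gamma_{t+1}Z-\eta\ge\delta$. So Lemma 2.1(a) applies with $\ell^*$ on $[y_t,y_{t+1})$, followed by the upper lines from the proof of Proposition 3.1. It gives $W(\xi,y)\le\ell^*(\xi)=H(\xi,y)$, and thus $(x,s)\in\Gamma$. ∎

### 5.4. Proof of Part (b)

Repeat the construction with $w\equiv1$. In place of (3.6), define the reward by

$$H(\xi,y)=1+\xi-\rho(\xi-5)-\chi(\xi-6)+\hat k(\xi)+\hat r(y).$$

This function is positive and bounded. The two subtracted terms are nonnegative and vanish for $\xi\le4$, so Section 5.3 applies unchanged.

The $D_i$ are now decreasing affine functions, so $\hat k$ is concave and nondecreasing. Therefore $H(\cdot,y)$ is concave and nondecreasing on $(0,6]$, and it lies strictly below $H(6,y)$ on $(6,\infty)$. Its least nonnegative concave majorant is $H(\xi\wedge6,y)$.

By [5, Proposition 5.12], that majorant is the transformed value of the frozen problem. The frozen stopping region is thus $\{\xi\le6\}$. ∎

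## Appendix A. Proof of Lemma 4.1

Here *bounded* means bounded independently of $m$, though possibly depending on the accuracy exponent $A$. *Few* means at most $m^b$ for large $m$, with $b$ depending only on $c$ and $d$. We use two standard facts.

- By the Tarski–Seidenberg theorem, an object defined by a fixed first-order formula from objects of bounded format has bounded format.
- **(CD)** Any $N$ sets of bounded format in $\mathbb R^d$ are unions of cells of a cylindrical decomposition with $O(N^{2^{d+1}})$ cells of bounded format [3, Theorem 2.5]. The exponent does not depend on the format.

Continuous semialgebraic functions are Hölder on compact sets. Boundedness and (T1) are therefore clear in all cases, and we verify (T2).

For (a), a semialgebraic function needs one piece. For a smooth function, use Taylor polynomials of degree greater than $A$ on a grid of mesh $1/m$.

For (b), truncate the inner approximants to the box of the outer function, and compose in all possible ways. This gives few functions. By (T1), the error is small enough once the inner approximants are accurate enough.

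For (c), apply (CD) to all the domains. On each cell, add or minimize one approximant from each sequence.

For the maximum in (d), take the supremum of each approximant over the fibres of its domain. This gives few functions $\phi_i$ of bounded format. Apply (CD) to their domains and to the sets $\{\phi_i\le\phi_{i'}\}$, and keep the largest function on each cell.

The integral needs more work, because a sum of many semialgebraic functions need not have bounded format. We first replace them by polynomials, using the constant-sign and graded-mesh devices of smooth parametrization theory (see [20]).

**Claim.** *Let $u:[0,1]^d\to[-1,1]$ have bounded format, and let $A>0$. For large $m$, uniformly in $u$, there are few sets of bounded format that cover the cube up to measure $m^{-A}$, and on each of which $u$ is within $m^{-A}$ of a polynomial of bounded degree.*

Call such a collection an *$A$-model* of $u$. By (CD), models of few functions can be placed on common sets. The omitted measures then add.

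*Proof of the claim.* We use induction on $d$, the case $d=0$ being trivial. Write points as $(\theta,x)$ with $x\in[0,1]$, and fix an integer $j>A$.

There are boundedly many functions $0=\sigma_0(\theta)\le\dots\le\sigma_K(\theta)=1$ of bounded format such that, between consecutive ones, $u(\theta,\cdot)$ is $C^j$ and $\partial_x^ju$ is monotone and of constant sign. At a point at distance $\varrho>0$ from the nearest $\sigma_i(\theta)$,

$$|\partial_x^ju|=O(\varrho^{-j}).\tag{A.1}$$

Indeed, on one side of the point, $|\partial_x^ju|$ stays at least as large over a length $\varrho/2$. A $j$th finite difference of $u$ on that side has modulus at most $2^j$.

Put $\tau_n=m^{-A-1}(1+1/m)^n$, and consider the $O(m\log m)$ intervals $I=\pm[\tau_n,\tau_{n+1}]$ with $\tau_n\le1$. For each $i$ and $I$, form the set

$$\{(\theta,x):x\in\sigma_i(\theta)+I\}.$$

Keep only those $\theta$ for which $\sigma_i(\theta)+I$ lies in $[0,1]$ at distance at least $\tau_n/2$ from every $\sigma_{i'}(\theta)$. Choosing the nearest $\sigma_i$ shows that these sets cover every point at distance at least $\tau_0$ from all the $\sigma_i$. They omit measure $O(m^{-A-1})$.

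On each set, interpolate at $j$ equally spaced nodes $a_1,\dots,a_j\in I$. By (A.1),

$$u(\theta,x)=\sum_{l=1}^ju\big(\theta,\sigma_i(\theta)+a_l\big)\,q_l\big(x-\sigma_i(\theta)\big)+O(m^{-j}).$$

The Lagrange polynomials $q_l$ have coefficients at most a bounded power of $m$. The $j+1$ functions $\sigma_i(\theta)$ and $u(\theta,\sigma_i(\theta)+a_l)$, extended by zero, have bounded format. By induction, replace them by $A'$-models on common sets.

For sufficiently large $A'$, the total error and the total omitted measure are at most $m^{-A}$. The exponent in the number of sets depends on neither $A'$ nor $j$. This proves the claim.

Now let $v(\theta)=\int_0^1u_m(\theta,x)\,dx$. After rescaling, we may assume that the box is the unit cube and $|u_m|\le1$. Fix a large $A'$. Take the approximants in (T2) with accuracy $m^{-A'}$, truncate them to $[-1,1]$, and extend them by zero. Apply the claim to each, restrict the models to the original domains, and then apply (CD).

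This divides the cube into few cylindrical cells. On each *good* cell $Q$, the function $u_m$ is within $2m^{-A'}$ of a polynomial $p_Q$ of bounded degree. The remaining *bad* cells have total measure at most $m^{c-A'}$.

Each fibre $Q_\theta$ is an interval, a point or empty. For a good cell, the function

$$\theta\mapsto\int_{Q_\theta}p_Q(\theta,x)\,dx\tag{A.2}$$

therefore has bounded format, and its modulus is at most $2$.

Discard those $\theta$ for which some bad cell has a fibre longer than $m^{-A'/2}$. They form few sets of bounded format, with total measure at most $m^{c-A'/2}$. Take $A'$-models of the functions (A.2), on common cells compatible with the discarded sets, and add the polynomials. Addition does not raise the degree.

We obtain few sets $P$ of bounded format and polynomials $p_P$ of bounded degree with $|v-p_P|\le\varrho$ on $P$. These sets omit measure at most $\varrho$. Here $\varrho=m^{b-A'/2}$, with $b$ depending only on $c$ and $d$.

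Every $\theta$ lies within $\varrho'=O(\varrho^{1/d})$ of a point of some $P$. Near $P$, use the approximant

$$\theta\mapsto\sup\{p_P(\theta'):\theta'\in P,\ |\theta'-\theta|\le\varrho'\},$$

which has bounded format. Since $v$ satisfies (T1), its error is at most $m^{-A}$ when $A'$ is large enough. ∎

## Appendix B. On the Matching Upper Bound

**Proposition B.1.** *Let $X$ be a geometric Brownian motion with rational drift, volatility and discount rate $q>0$, and take $\varphi,\psi$ to be powers of $x$. For every polynomial-time computable $g\in\mathcal G$, the value $V(s,s)$ at a dyadic $s\in J$ can be found to within $2^{-p}$ in polynomial space.*

*Proof.* Here $H=\xi^\vartheta g$ for some $\vartheta\in(0,1)$, and $0\le g\le M$ for some $M$. Let $y=F(s)$. For an integer $p'$, take the grid $y_j=j\Delta$, where now $\Delta=2^{-p'}y$ and $0\le j\le N=4^{p'}$. Put $b=y_N$ and $H(0,\cdot)=0$. On each grid square, $H$ varies by at most some $\delta=O(\Delta^\vartheta+\Delta^{1-\vartheta})$.

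Define

$$u_N=H(b,b),\qquad u_j=\max_{0\le i\le j}\frac{(j-i)u_{j+1}+H(y_i,y_j)}{j+1-i}\quad(1\le j<N).$$

Lemma 2.1(b) gives $W(y_j,y_j)\ge u_j$. For the term $i=0$, one lets $\zeta\downarrow0$.

Conversely, the line through $(y_j,u_j)$ and $(y_{j+1},u_{j+1})$ is at least $H(y_i,y_j)$ at each $y_i$ with $i\le j$. It is at least $H(y_{j+1},y_{j+1})$ at $y_{j+1}$. Add $\delta+Mb^{\vartheta-1}\xi$ to each of these lines. From level $b$ on, use the tangent to $M\xi^\vartheta$ at $b$. Lemma 2.1(a) gives

$$W(y_j,y_j)\le u_j+\delta+Mb^{\vartheta-1}y_j.$$

Thus $u_{2^{p'}}$ approximates $W(y,y)$ to the required accuracy for some $p'=O(p)$. Each step of the recursion is $1$-Lipschitz in $u_{j+1}$, so $O(p)$ digits of working precision suffice. Apart from the space needed to evaluate $H$, one stores only $i$, $j$, $u_{j+1}$ and a running maximum. ∎
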